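# On the Instability of Discretized Langevin Dynamics and Its Implications for Privacy and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a bounded loss, the Gibbs distribution at inverse temperature $\beta$ is $2\beta/n$-differentially private, and the Langevin diffusion has generalization gap $O(\sqrt{\beta/n})$ at all times. For the discrete algorithm, stochastic gradient Langevin dynamics, known non-convex stability bounds of order $1/n$ grow with the number of steps or carry constants exponential in $\beta$. We show that this is unavoidable. For every step size between $e^{-c\beta}$ and an inverse polynomial of $\beta$, we construct a loss with values in $[0,1]$, and with dimension and derivatives polynomial in $\beta$, for which one record changes the law of every late iterate by $\Omega(\min\{1,e^{c\beta}/n\})$ in total variation. The same construction makes the algorithm memorize random labels at $\beta=O(\log n)$, with arbitrarily small inverse-polynomial step sizes. The results hold for every batch size, including the full batch. The proof isolates a small violation of detailed balance in the Euler scheme and accumulates it along a Hamiltonian path of the hypercube.

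## 1 Introduction

Let $D=(z_1,\dots,z_n)$ be a dataset and $f(x;z)\in[0,1]$ a smooth, possibly non-convex loss on $\mathbb R^d$. Stochastic gradient Langevin dynamics (SGLD) with weight decay is the iteration

$$
X_{t+1}=X_t-\eta\Big(X_t+\frac{\beta}{|\mathcal B_t|}\sum_{s\in\mathcal B_t}\nabla f(X_t;z_s)\Big)+\sqrt{2\eta}\,\xi_t,\qquad X_0\sim N(0,I). \tag{1}
$$

The $\xi_t$ are standard Gaussian vectors and the $\mathcal B_t$ are uniformly random batches of a fixed size, all independent. With the full batch, (1) is noisy gradient descent, also called the unadjusted Langevin algorithm. It discretizes a diffusion with invariant law $\pi_D\propto e^{-V_D}$, where $V_D(x)=\frac12|x|^2+\frac\beta n\sum_s f(x;z_s)$.

The idealized objects have strong guarantees. A sample from $\pi_D$ is $2\beta/n$-differentially private (McSherry and Talwar, 2007). The diffusion has generalization gap $O(\sqrt{\beta/n})$ at every time, whatever the landscape (Harel et al., 2025). This paper concerns two questions about the algorithm itself.

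1. Is the last iterate of (1) private, or merely stable, uniformly in time, with a parameter of the form $\mathrm{poly}(\beta,d,\text{smoothness})/n$?
2. Does the time-uniform generalization bound of the diffusion hold for (1) once the step size is polynomially small?

We answer both in the negative. Our main theorem constructs a loss on which (1) computes the signs of $k$ empirical means, even when these means are exponentially small in $\beta$. The computation is driven by the discretization error.

We then draw three consequences. With $k=1$, the last iterate reveals a single record among $e^{c\beta}$ others. With $k$ proportional to $n$, it memorizes random labels. Finally, the unadjusted Langevin algorithm can have constant asymptotic bias at exponentially small step sizes.

**Related works.** For convex losses, the privacy loss of the last iterate stays bounded in time (Chourasia et al., 2021; Altschuler and Talwar, 2022), and the non-convex case has been studied since. Asoodeh and Diaz (2023) and Bertazzi et al. (2025) prove time-uniform privacy bounds without convexity. To our knowledge, no available bound for (1) has the form in the first question.

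On the generalization side, the stability bound of Mou et al. (2018) grows with time, and their PAC-Bayesian bound depends on gradient norms. The analyses of Raginsky et al. (2017), Li et al. (2020), Farghly and Rebeschini (2021) and Futami and Fujisawa (2023) use mixing or log-Sobolev constants, which can be exponential in $\beta$. Harel et al. (2025) remove all of these dependencies for Markov processes with a suitable Gibbs stationary law. The stationary law of (1) is not explicit, so their result leaves the second question open.

The closest negative result we know is that of Annamalai (2024), who designs a non-convex loss that stores the information of earlier iterates in the last one. That work does not address bounded smooth losses at a fixed temperature, where the target $\pi_D$ is itself highly private.

Several ingredients of our proof are classical.

- Langevin integrators break detailed balance (Sivak et al., 2013; Katsoulakis et al., 2014), and their bias can be expanded in the step size (Leimkuhler and Matthews, 2013).
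- Out of equilibrium, an asymmetric potential can act as a ratchet (Reimann, 2002).
- An arbitrarily weak bias can drive a Brownian computer along a long path (Bennett, 1982).
- Metastable processes can be reduced to jump chains (Bovier and den Hollander, 2015).

We prove the versions of these facts that we need.

## 2 Notation

We write $\rho_t^D$ for the law of $X_t$ in (1), $\gamma$ for $N(0,I)$, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Two laws are *within* $\epsilon$ if their total variation distance is at most $\epsilon$. For records in $[-1,1]^k$, the vector $\bar z$ is their mean and $\bar z_i$ is its $i$-th coordinate. Derivatives of $f$ are taken in $x$ and measured in Frobenius norm. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

## 3 Langevin diffusion and its Euler discretization

This section is informal and is not used in the proofs.

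The diffusion $dX_t=-\nabla V_D(X_t)\,dt+\sqrt2\,dW_t$ is reversible with respect to $\pi_D$. Suppose that two flat regions of equal height on the line are separated by a small bump $\Phi$. At equilibrium the diffusion gives both regions the same density, whatever the shape of the bump.

The Euler scheme does not. To leading order, it favors the right side by the factor

$$
1+\kappa,\qquad \kappa\approx\frac{\eta^2}{6}\int \Phi'\,(\Phi'')^2 .
$$

One bump has a negligible effect. A corridor containing $N\gg1/|\kappa|$ bumps pushes almost all the mass to one end, although the potential along it has no net slope. Changing the sign of $\Phi$ reverses the direction.

An exponentially long corridor fits into the bulk of a Gaussian in $\mathbb R^m$. We place a barrier on each coordinate hyperplane, which divides the space into $2^m$ orthants. We then raise the barriers further, except between orthants that are consecutive in a Gray code. Each remaining passage receives a bump whose amplitude is proportional to an empirical mean. The iterate drifts to one end of the Gray code, and that end records the sign of the mean.

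## 4 Main Instability Results

Throughout, $\beta_0$ is a sufficiently large absolute constant. We have not optimized the numerical constants.

**Theorem 1.** *Let $\beta\ge\beta_0$, let $k\ge1$ be an integer, and suppose that*

$$
e^{-\beta/2000}\le\eta\le(k\beta)^{-21}. \tag{2}
$$

*There exist a dimension $d\in[k,k\beta]$ and a loss $f:\mathbb R^d\times[-1,1]^k\to[0,1]$, smooth in $x$ and affine in $z$, with $\|\nabla^sf\|\le(k\beta)^{6s}$ for $1\le s\le4$, such that the following holds. For every $n$, every dataset, every batch size and every $t\ge e^{\beta/10}$, with probability at least $1-e^{-\beta/400}$,*

$$
\operatorname{sgn}X_{t,i}=\operatorname{sgn}\bar z_i\qquad\text{for all }i\le k\text{ such that }|\bar z_i|\ge e^{-\beta/2000}.
$$

The loss is defined in Section A.1 and the theorem is proved in Section A.2.1.

**Remark 1.** The derivative bounds do not depend on $\eta$. The step size can therefore be exponentially smaller than the usual stability threshold given by the smoothness. The loss itself does depend on $\eta$, which suffices to rule out worst-case guarantees.

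**Remark 2.** Unit weight decay is a normalization. The iteration with step size $h$, weight decay $\lambda$, initial law $N(0,I/\lambda)$ and loss $f(\sqrt\lambda\,x;z)$ is a rescaling of (1) with $\eta=h\lambda$. Taking $\lambda=(k\beta)^{-21}$ and $h=1$ gives a version with a constant step size and a $1$-Lipschitz, $1$-smooth loss.

Standard bounds on the bias of the unadjusted Langevin algorithm, such as that of Vempala and Wibisono (2019), involve an isoperimetric constant. Our next result shows that no bound of the form $\eta^{c}\,\mathrm{poly}(\beta,d,\text{smoothness})$ can replace them.

**Theorem 2.** *Let $\beta\ge\beta_0$ and $e^{-\beta/2000}\le\eta\le\beta^{-21}$, and take the loss of Theorem 1 with $k=1$. There is a dataset $D$ for which the full-batch iteration satisfies $\mathrm{TV}(\rho_t^D,\pi_D)\ge0.49$ for all $t\ge e^{\beta/10}$.*

The proof is in Section A.2.2.

## 5 Application to Differential Privacy

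Two datasets of the same size are neighbors if they differ in one record.

**Definition 1** (Dwork and Roth, 2014). The release of $X_t$ is $(\varepsilon,\delta)$-differentially private if $\rho_t^D(E)\le e^\varepsilon\rho_t^{D'}(E)+\delta$ for all neighbors $D,D'$ and all measurable sets $E$.

**Theorem 3 (No polynomial time-uniform privacy or stability).** *Let $\beta\ge\beta_0$ and $e^{-\beta/2000}\le\eta\le\beta^{-21}$, and take the loss of Theorem 1 with $k=1$. Fix any batch size and any $t\ge e^{\beta/10}$.*

*(a) For every $n$ there are neighbors $D,D'$ of size $n$ with*

$$
\mathrm{TV}(\rho_t^D,\rho_t^{D'})\ge\frac14\min\Big\{1,\frac{e^{\beta/2000}}{n}\Big\}.
$$

*(b) If $n\le e^{\beta/2000}$ and the release of $X_t$ is $(\varepsilon,\frac12)$-differentially private, then $\varepsilon\ge\beta/400-2$.*

The proof is in Section A.2.3.

**Remark 3.** At $\eta=\beta^{-21}$, the dimension, the derivative bounds and $1/\eta$ are all polynomial in $\beta$. Since $(\varepsilon,\delta)$-privacy implies $\mathrm{TV}\le e^\varepsilon-1+\delta$, part (a) answers the first question negatively, even if polynomial factors of $1/\eta$ are allowed. It is also a lower bound on uniform stability with respect to bounded evaluation functions.

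**Remark 4.** At $n=\lfloor e^{\beta/2000}\rfloor$, an exact sample from $\pi_D$ has privacy parameter $O(\log n/n)$. By part (b), the discretized sampler has privacy parameter $\Omega(\log n)$ after polynomially many steps, and at all later times.

### 5.1 Generalization analysis

Suppose that the records are i.i.d., and let $\mathrm{err}(x;z)\in[0,1]$ be an evaluation function. As in Harel et al. (2025), it may differ from the training loss. Let $\mathrm{gen}_t$ be the expected population error of $X_t$ minus its expected training error. The bound of Xu and Raginsky (2017) gives

$$
|\mathrm{gen}_t|\le\sqrt{\frac{\mathbb E\,\mathrm{KL}(\rho_t^D\,\|\,\gamma)}{2n}}. \tag{3}
$$

For the diffusion started from $\gamma$, Harel et al. (2025) show that this relative entropy is at most $\beta$ at all times. Its gap is thus at most $\sqrt{\beta/(2n)}$. Known results transfer this to (1) when the step size is exponentially small.

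**Proposition 1.** *Let $f$ take values in $[0,1]$ and let $\nabla V_D$ be $L_V$-Lipschitz for every $D$. If $\eta\le e^{-\beta}/(8dL_V^2)$, then the full-batch iteration satisfies $|\mathrm{gen}_t|\le\sqrt{(2\beta+1)/(2n)}$ for all $t$.*

The exponential restriction is necessary.

**Theorem 4 (Memorization of random labels).** *Let $\beta\ge\beta_0$ and $e^{-\beta/2000}\le\eta\le(100n\beta)^{-21}$, and take the loss of Theorem 1 with $k=100n$. There is a binary classification problem with the zero-one error such that $\mathrm{gen}_t\ge0.48$ for every batch size and all $t\ge e^{\beta/10}$.*

Both statements are proved in Section A.2.5.

**Remark 5.** Fix any $p\ge22$, and take $\eta=n^{-p}$ and $\beta=2000p\log n$. For large $n$, the diffusion has gap $O(\sqrt{p\log n/n})$ at all times, while its discretization has gap at least $0.48$ after $n^{200p}$ steps. This answers the second question negatively.

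More generally, consider the full batch with $C\log n\le\beta\le cn$, and with dimension and smoothness at most a large fixed polynomial in $n$. Proposition 1 and Theorem 4 show that the step size below which the bound of the diffusion always survives is $e^{-\Theta(\beta)}$.

## 6 Conclusion

The Euler scheme does not inherit the privacy of its Gibbs target or the time-uniform generalization of the diffusion, even at very small step sizes. A general time-uniform guarantee of either kind must therefore pay an exponential price, use further structure of the loss, or modify the algorithm. Our examples are worst-case constructions with a constant step size and a dimension that grows with $\beta$. Decreasing step sizes and the losses of particular architectures are not covered.

## References

- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.
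- M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.
- S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
- C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 21, 1982.
- A. Bertazzi, T. Johnston, G. O. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.
- A. Bovier and F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.
- R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9, 2014.
- T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.
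- F. Futami and M. Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. *NeurIPS*, 2023.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.
- R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.
- M. Katsoulakis, Y. Pantazis and L. Rey-Bellet. Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. *ESAIM: M2AN*, 48, 2014.
- B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.
- J. Li, X. Luo and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.
- Y. Lu, J. Lu and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.
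- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. *COLT*, 2018.
- A. Mustafi and S. Mukherjee. On the stability of spherical Hellinger–Kantorovich flows and their implications for differential privacy. arXiv:2605.23879, 2026.
- M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 361, 2002.
- G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B*, 60, 1998.
- D. Sivak, J. Chodera and G. Crooks. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. *Phys. Rev. X*, 3, 2013.
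- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A Technical appendices

### A.1 The loss function

**Parameters.** Set

$$
M=e^{\beta/2000},\quad b=\beta/20,\quad \Lambda=k\beta,\quad \ell=\Lambda^{-3},\quad w=(b-1)\ell,\quad a=M^{-5},
$$

$$
m=\lceil20\log_2M\rceil,\quad N=2^m,\quad d=km,\quad t_0=\lceil7b/\eta\rceil,\quad\tau=\lceil M^{50}\rceil .
$$

We use the following consequences of (2) and $\beta\ge\beta_0$ without comment:

$$
e^{-b}=M^{-100},\qquad b,d\le\Lambda,\qquad\Lambda^{21}\le1/\eta\le M,\qquad t_0\le\Lambda M,\qquad \ell/\sqrt\eta\ge\Lambda^{7}.
$$

**Profiles.** Fix the following smooth functions, independently of all parameters.

- $\Psi$ is convex, with $\Psi(s)=0$ for $s\le-1$ and $\Psi(s)=s$ for $s\ge1$.
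- $\zeta$, $\vartheta$ and $1-\chi$ are even, $[0,1]$-valued and nonincreasing on $[0,\infty)$.
- $\zeta=1$ on $[0,3]$ and $\zeta=0$ on $[4,\infty)$.
- $\vartheta'\le-\frac12$ on $[1,2]$ and $\vartheta=0$ on $[3,\infty)$.
- $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.
- $\varphi$ is the odd, compactly supported function of Lemma 1 below.

For $x\in\mathbb R$, define a ramp, a barrier and a gate by

$$
B_+(x)=\Psi(b-x/\ell),\qquad B(x)=\zeta(x/\ell)\big(b-\tfrac{x^2}2\big)+\big(1-\zeta(x/\ell)\big)B_+(|x|),\qquad H(x)=8b\,\vartheta(x/\ell).
$$

The barrier $B$ is smooth, even and nonincreasing in $|x|$. It satisfies $0\le B\le b$ and $|B^{(s)}|\le C\ell^{-s}$ for $1\le s\le4$. The potential $U(x)=x^2/2+B(x)$ is constant on $[-3\ell,3\ell]$ and satisfies $xU'(x)\le0$ on $[-w,w]$.

**Registers.** Divide the $d$ coordinates into $k$ registers of $m$ coordinates. Number the sign patterns of each register $0,\dots,N-1$ in reflected Gray code order, and call this number the *position* of the register. Consecutive patterns differ in one coordinate. The leading coordinate is positive exactly at positions at least $N/2$. Label the coordinates so that $x_i$ is the leading coordinate of register $i$.

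For a coordinate $j$, define $o_j(x)$ from the signs of the other coordinates in its register. It equals $1$ if changing the sign of $x_j$ from $-$ to $+$ increases the position by one, $-1$ if this decreases the position by one, and $0$ otherwise. Let $\chi_j(x)$ be the product of $\chi(x_{j'}/\ell)$ over the other coordinates $j'$ of the register. Since $\chi_j$ vanishes near the discontinuities of $o_j$, both $o_j\chi_j$ and $|o_j|\chi_j$ are smooth.

**The loss.** With $\Gamma(s)=s-\Psi(s-17b)$, put

$$
S(x)=\sum_{j=1}^d\Big[B(x_j)+H(x_j)\big(1-|o_j(x)|\chi_j(x)\big)\Big],\qquad R_i(x)=a\sum_{j\in\text{register }i}o_j(x)\chi_j(x)\,\varphi\Big(\frac{x_j}{\sqrt\eta}\Big),
$$

$$
\beta f(x;z)=1+\Gamma(S(x))+\langle z,R(x)\rangle. \tag{4}
$$

The function $\Gamma$ is nondecreasing, is at most $17b$, and is the identity up to $17b-1$. Also $|\langle z,R\rangle|\le Cda\le1$. Hence $f\in[0,1]$.

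For $1\le s\le4$, the partial derivatives of order $s$ of $S$, and hence of $\Gamma\circ S$, are at most $C\Lambda^{5s}$. Those of $\langle z,R\rangle$ are at most $Cda\eta^{-s/2}\le1$. This gives $\|\nabla^sf\|\le\Lambda^{6s}$. Finally, every term of $S$ is nonincreasing as any one coordinate moves away from zero, so

$$
x_j\,\partial_jS(x)\le0\qquad\text{for all }x\text{ and }j. \tag{5}
$$

**One-dimensional chains.** A *coordinate chain* of register $i$ and type $o\in\{0,\pm1\}$ has transitions

$$
x\ \mapsto\ x-\eta U'(x)-\eta\mathbf 1_{\{o=0\}}H'(x)-o\,\alpha\sqrt\eta\,\varphi'(x/\sqrt\eta)+\sqrt{2\eta}\,\xi .
$$

At each step, $\alpha$ is $a$ times the mean of the $i$-th data coordinate over a fresh batch. Thus $|\alpha|\le a$ and $\mathbb E\alpha=a\bar z_i$. Since $U$ and $\varphi'$ are even, types $1$ and $-1$ are mirror images. The *neutral chain* is the chain with $o=1$ and $\alpha=0$.

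The *well chain* is

$$
Y_{t+1}=Y_t-\eta\big(Y_t+B_+'(Y_t)\big)+\sqrt{2\eta}\,\xi_t .
$$

Every coordinate chain has the transitions of the well chain on $(4\ell,\infty)$, and their mirror image on $(-\infty,-4\ell)$. The drift maps of the well chain and the neutral chain are nondecreasing, so both chains preserve order when driven by the same noise.

Call a step *short* if $|\xi|\le b$. A step fails to be short with probability at most $e^{-6b}$. A short step from $[-1,1]$ has length at most $\ell/2$, and a short step from $(1,\infty)$ ends above $1/2$.

Lemma 2 defines a local equilibrium $\nu$ of the well chain. We write $\nu_{1}=\nu$ and $\nu_{-1}$ for its mirror image. For $v\in\{\pm1\}^d$ we put $\nu_v=\bigotimes_j\nu_{v_j}$.

### A.2 Proof of theorems

#### A.2.1 Proof of Theorem 1

We use Lemmas 4, 5 and 6 of Section A.2.4. Let $n_*=\lceil M^{92}\rceil$. Since $t\ge M^{200}$, we have $t-n_*\tau\ge\tau$. By Lemma 6, the law of $X_{t-n_*\tau}$ is within $M^{-49}$ of a mixture of the laws $\nu_v$.

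Now apply Lemma 5 to $n_*$ consecutive blocks of $\tau$ steps. The law of $X_t$ is within

$$
M^{-49}+n_*M^{-98}\le3M^{-6}
$$

of a mixture of laws $\nu_v$ in which the position of each register $i$ has made $n_*$ steps of a nearest-neighbor walk on $\{0,\dots,N-1\}$. The walk moves up with probability $p_i^+$ and down with probability $p_i^-$.

Suppose that $\bar z_i\ge1/M$, and put $\theta=M^{-19}$. Lemma 4 gives $p_i^\pm\le2r$ and $p_i^+-p_i^-\ge5\theta r$, where $r\ge M^{-52}$. Let $Z_s$ be the distance of the walk from $N-1$. When $Z_s\ge1$,

$$
\mathbb E\big[e^{\theta(Z_{s+1}-Z_s)}\mid Z_s\big]\le1-\theta(p_i^+-p_i^-)+\theta^2(p_i^++p_i^-)\le1-\theta^2r .
$$

When $Z_s=0$, the same expectation is at most $1+4\theta r$. Therefore

$$
\mathbb Ee^{\theta Z_{s+1}}\le(1-\theta^2r)\,\mathbb Ee^{\theta Z_s}+5\theta r .
$$

We have $M\le\theta N\le2M$ and $n_*\theta^2r\ge M^2$. From any initial position, it follows that $\mathbb Ee^{\theta Z_{n_*}}\le1+5/\theta$, and so

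$$
\mathbb P(Z_{n_*}\ge N/2)\le6M^{19}e^{-M/2}.
$$

Outside this event, the leading sign $v_i$ is positive. The case $\bar z_i\le-1/M$ is symmetric.

By Lemma 2(ii), a sample from $\nu_v$ has sign vector $v$ except with probability at most $de^{-b}$. A union bound gives a total failure probability of at most $M^{-5}=e^{-\beta/400}$. ∎

#### A.2.2 Proof of Theorem 2

Take $n=\lfloor M\rfloor$ and $D_\pm=(\pm1,0,\dots,0)$. The two potentials differ by at most $\beta/n$, so $\mathrm{TV}(\pi_{D_+},\pi_{D_-})\le e^{2\beta/n}-1\le0.001$. Hence $\pi_{D_s}(sx_1>0)\le0.501$ for at least one sign $s$. Theorem 1 gives $\rho_t^{D_s}(sx_1>0)\ge0.999$ for all $t\ge e^{\beta/10}$. ∎

#### A.2.3 Proof of Theorem 3

Let $u=\lceil n/M\rceil$. Let $D_\pm$ have $u$ records equal to $\pm1$ and all other records equal to $0$. By Theorem 1,

$$
\rho_t^{D_+}(x_1>0)\ge1-M^{-5},\qquad\rho_t^{D_-}(x_1>0)\le M^{-5}.
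$$

The two datasets are joined by $u$ changes of one record. One of these changes alters the probability of $\{x_1>0\}$ by at least $1/(2u)\ge\frac14\min\{1,M/n\}$. This proves (a).

If $n\le M$, then $D_+$ and $D_-$ are neighbors. Privacy then requires $1-M^{-5}\le e^\varepsilon M^{-5}+\frac12$, which gives (b). ∎

#### A.2.4 Auxiliary results

Let $Gh(y)=\mathbb E\,h(y+\sqrt2\xi)$, and let $K$ be the even kernel with Fourier transform

$$
\widehat K(\omega)=\frac{\omega^2}{e^{\omega^2}-1}.
$$

This function is holomorphic on $|\operatorname{Im}\omega|<\sqrt\pi$ and has Gaussian decay on $|\operatorname{Im}\omega|\le1$. Shifting the contour shows that $K$ and each of its derivatives are $O(e^{-|y|})$. Also $\int K=1$. The identity $-\omega^2e^{-\omega^2}=\widehat K(\omega)(e^{-\omega^2}-1)$ is an identity between exponentially decaying kernels. It gives

$$
(Gh)''=K*(Gh-h) \tag{6}
$$

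for every bounded measurable $h$.

The first lemma constructs an almost harmonic function for a Gaussian walk that crosses a small bump. Its slopes on the two sides differ.

**Lemma 1.** *There is a smooth, odd, compactly supported function $\varphi$ with the following property. For every random variable $\alpha$ with $|\alpha|\le a\le1$, there are numbers $\kappa,c_0$ and a function $g$ such that, for all $y$,*

$$
\big|\mathbb E\,g\big(y-\alpha\varphi'(y)+\sqrt2\xi\big)-g(y)\big|\le Ca^4,
$$

$$
g(y)=y+\mathbf 1_{\{y\ge0\}}(c_0-\kappa y)+g_0(y),\qquad|g_0(y)|\le Ce^{-|y|}.
$$

*Moreover $|c_0|,|\kappa|\le Ca$, the number $\kappa$ has the sign of $\mathbb E\alpha$, and $|\kappa|\ge c|\mathbb E\alpha|^3$.*

*Proof.* For a smooth compactly supported $h$, define

$$
F_h(y)=\int_{-\infty}^y(y-u)(K*h)(u)\,du .
$$

By (6), the function $G(F_h-h)-F_h$ has zero second derivative. It tends to zero at $-\infty$, so $G(F_h-h)=F_h$. Up to exponentially decaying terms, $F_h$ vanishes near $-\infty$ and is affine with slope $\int h$ near $+\infty$.

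Let $m_1=\mathbb E\alpha$ and $m_2=\mathbb E\alpha^2$. Writing $F_s=F_{h_s}$, define successively

$$
h_1=m_1\varphi',\qquad h_2=m_1\varphi'F_1',\qquad h_3=m_1\varphi'F_2'-\tfrac12m_2(\varphi')^2F_1'' .
$$

Put $g(y)=y+\sum_{s=1}^3(F_s-h_s)(y)$, so that $Gg=y+\sum_sF_s$. The first three derivatives of $F_s$ are $O(a^s)$ uniformly. Taylor's formula gives

$$
\mathbb E(Gg)(y-\alpha\varphi')-g(y)=h_1+h_2+h_3-m_1\varphi'\,(1+F_1'+F_2')+\tfrac12m_2(\varphi')^2F_1''+O(a^4)=O(a^4).
$$

The stated form of $g$ holds with $\kappa=-\int(h_1+h_2+h_3)$.

We compute $\kappa$. Clearly $\int h_1=0$ and $F_1'=m_1K*\varphi$. Since $K$ is even, $\int h_2=m_1^2\int\varphi'\,(K*\varphi)=0$. Also

$$
\int\varphi'F_2'=-\int\varphi\,(K*h_2)=-m_1^2\int\varphi'\,(K*\varphi)^2.
$$

Consequently

$$
\kappa=m_1\big[m_1^2(I_1+I_2)+(m_2-m_1^2)I_2\big],\qquad I_1=\int\varphi'(K*\varphi)^2,\quad I_2=\frac12\int(\varphi')^2(K*\varphi').
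$$

It remains to choose $\varphi$ with $I_2>0$ and $I_1+I_2>0$.

Let $u\ge0$ be smooth, even, nonzero and supported in $\{1<|y|<2\}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=2u(2y)-u(y)$. Then $\psi$ is odd and compactly supported. The two terms of $\psi'$ have disjoint supports, so

$$
J_0=\int(\psi')^3=3\int u^3>0,\qquad J_1=\int\psi'(\psi'')^2=15\int u\,(u')^2>0 .
$$

Take $\varphi(y)=\psi(\epsilon y)$. For real $\omega$ we have $\widehat K(\omega)=1-\omega^2/2+\omega^4/12+O(\omega^6)$. Hence, uniformly in $y$,

$$
(K*\varphi)(y)=\Big(\psi+\frac{\epsilon^2}2\psi''+\frac{\epsilon^4}{12}\psi''''\Big)(\epsilon y)+O(\epsilon^6),
$$

and the differentiated expansion holds as well. Integration by parts gives

$$
\int\psi\psi'\psi''=-\frac{J_0}2,\qquad\int\psi\psi'\psi''''=\frac{5J_1}2,\qquad\int(\psi')^2\psi'''=-2J_1 .
$$

Therefore

$$
I_1=-\frac{\epsilon^2}2J_0+\frac{2\epsilon^4}3J_1+O(\epsilon^6),\qquad I_2=\frac{\epsilon^2}2J_0-\frac{\epsilon^4}2J_1+O(\epsilon^6).
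$$

Thus $I_1+I_2=\epsilon^4J_1/6+O(\epsilon^6)$, and a small absolute constant $\epsilon$ works. ∎

**Lemma 2.** *There is a law $\nu$ on $\mathbb R$ for which the well chain has the following properties.*

*(i) The law of $Y_t$ is within $e^{-5b}$ of $\nu$ if $Y_0\sim\nu$ and $t\ge0$, or if $|Y_0|\le e^b$ and $t\ge t_0$.*

*(ii) If $Y_0\sim\nu$, then $\mathbb P(Y_t\le4\ell)\le C\ell e^{-b}$ and $\mathbb P(3\ell\le Y_t\le4\ell)\ge c\ell e^{-b}$ for all $t$. If $Y_0\ge w$, then $\mathbb P(Y_t\le4\ell)\le Ce^{-b}$ for all $t$.*

*(iii) Let $Y^1,\dots,Y^d$ be independent well chains, each started from $\nu$ or from a point at least $1/(10\Lambda)$. For every $t$,*

$$
\mathbb P\Big(\sum_j\min\{B_+(Y^j_t),b\}\ge7b\Big)\le3e^{-7b/2}.
$$

*Proof.* We control a density ratio pointwise by a comparison principle. For continuous flows this device appears in Lu et al. (2019) and Mustafi and Mukherjee (2026). Here each step also incurs a small defect.

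Let $P(x,y)$ be the transition density of the well chain, and define the probability density

$$
\tilde\pi(x)\propto\exp\Big(-\big(1-\tfrac\eta2\big)\frac{x^2}2-B_+(x)+\frac\eta2xB_+'(x)+\frac\eta4B_+'(x)^2\Big).
$$

Since $|B_+'|\le1/\ell$, $B_+\ge0$ and $B_+=0$ on $[1,\infty)$,

$$
c\,e^{-x^2-B_+(x)}\le\tilde\pi(x)\le Ce^{-x^2/4-B_+(x)}. \tag{7}
$$

Expanding the squares, as in the analysis of the Metropolis-adjusted Langevin algorithm (Roberts and Rosenthal, 1998), gives

$$
\tilde\pi(x)P(x,y)=\tilde\pi(y)P(y,x)e^{\Delta(x,y)},\qquad\Delta(x,y)=B_+(y)-B_+(x)-\frac{B_+'(x)+B_+'(y)}2(y-x).
$$

The trapezoid error $\Delta$ satisfies $|\Delta|\le C\min\{|x-y|/\ell,\ |x-y|^3/\ell^3\}$. It vanishes unless the segment from $x$ to $y$ meets $[0,1]$.

If that segment meets $[0,1]$, then $|y|\le1+|x-y|$. When $x$ is obtained from $y$ by a step with noise $\xi$, this implies $|x-y|\le C\sqrt\eta(1+|\xi|)$. Integrating over $x$, we obtain

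$$
\sup_y\Big|\frac{(\tilde\pi P)(y)}{\tilde\pi(y)}-1\Big|\le C\eta^{3/2}\ell^{-3}.
$$

The kernel $P$ preserves inequalities between densities, and $t_0\eta^{3/2}\ell^{-3}\le C\Lambda^{-1/2}$. So $\nu=\tilde\pi P^{t_0}$ satisfies $\tilde\pi/2\le\nu\le2\tilde\pi$, and (7) also holds for $\nu$.

The drift map is $(1-\eta)$-Lipschitz. Couple two chains with the same noise for $t_0-1$ steps and compare the final Gaussians. This gives

$$
\mathrm{TV}(\delta_xP^{t_0},\delta_yP^{t_0})\le e^{-7b}|x-y|/\sqrt\eta .
$$

Unrolling the recursion gives $\mathbb E|Y_s|\le\mathbb E|Y_0|+1/\ell+2$ for all $s$. Apply the last display to the final $t_0$ steps, comparing with a chain started from $\tilde\pi$. Since $\nu P^t=(\tilde\pi P^t)P^{t_0}$, this proves both cases of (i).

The first sentence of (ii) follows from (i) and (7). By order preservation, for every nonincreasing $h\ge0$ and every $y\ge y_0$,

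$$
\mathbb E_y\,h(Y_t)\le\frac{\mathbb E_\nu\,h(Y_t)}{\nu((-\infty,y_0])}. \tag{8}
$$

By (7), the denominator is at least $c\ell$ for $y_0=w$, and at least $c/\Lambda$ for $y_0=1/(10\Lambda)$. Taking $h=\mathbf 1_{(-\infty,4\ell]}$ and $y_0=w$ completes (ii).

For (iii), take $h=\exp(\frac12\min\{B_+,b\})-1$. By (i) and (7), $\mathbb E_\nu h(Y_t)\le C\ell$. With (8), this gives $\mathbb Eh(Y_t^j)\le C\ell\Lambda\le1/d$ for each allowed start. Independence and Markov's inequality finish the proof. ∎

**Lemma 3.** *Start a coordinate chain in $(-w,w)$, and let $T$ be its exit time from this interval.*

*(i) $\mathbb ET\le1/\eta$. With probability at least $1-2e^{-2b}$, we have $T\le t_0$ and the exit point lies in $[-1,1]$.*

*(ii) A chain of type $0$ started in $[3\ell,4\ell]$ exits on the left with probability at most $Ct_0e^{-2b}$.*

*(iii) Let $q(x)$ be the probability that the neutral chain started at $x$ exits on the right. Then $q(-x)\ge c$ for $x\in[3\ell,4\ell]$.*

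*(iv) Let $Q(x)$ be the same probability for type $1$, and let $\kappa$ be given by Lemma 1. There is a number $A=1+O(a)$ such that, for all $x\in[3\ell,4\ell]$,*

$$
Q(-x)=\frac{q(-x)}A+O(M^{-19}),\qquad1-Q(x)=(1-\kappa)\frac{q(-x)}A+O(M^{-19}).
$$

*Proof.* (i) On $(-w,w)$, the forces $-U'$ and $-H'$ point away from zero. The bump shifts the mean by $O(a\sqrt\eta)$, and only where $|x|=O(\sqrt\eta)$. The next state $X'$ therefore satisfies

$$
\mathbb E\min\{X'^2,1\}\ge x^2+2\eta-Ca\eta-Ce^{-c/\eta}\ge x^2+\eta .
$$

Optional stopping gives $\mathbb ET\le1/\eta$. From any state, the chain thus exits within $\lceil e/\eta\rceil$ steps with probability at least $1-1/e$. It follows that $\mathbb P(T>t_0)\le e^{-2b}$. The probability of exiting outside $[-1,1]$ is at most $Ce^{-c/\eta}\,\mathbb ET\le e^{-2b}$.

(ii) We may assume that $T\le t_0$ and that the first $t_0$ steps are short. On $[\ell,2\ell]$, the force is at least $s=4b/\ell$ to the right. To cross this interval leftward, there must be times $t<t'\le t_0$ with

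$$
\sum_{t\le u<t'}\big(\eta s+\sqrt{2\eta}\,\xi_u\big)\le-\ell/2 .
$$

For fixed $t$, the exponential of $-s$ times this sum is a martingale in $t'$ with mean one. The maximal inequality bounds the probability by $e^{-s\ell/2}=e^{-2b}$. Sum over $t$.

(iii) On $[-5\ell,0]$ we have $|U'|\le C_1/\ell$. Write the accumulated noise at step $t$ as $\sqrt2\,\ell\,W(t\eta/\ell^2)$ for a Brownian motion $W$. With probability at least $c$, the process $\sqrt2W(u)-C_1u$ stays above $-1$ on $[0,2]$ and above $4$ on $[1,2]$. On this event the chain reaches $[0,\infty)$ before $(-\infty,-5\ell]$. By symmetry and order preservation, $q\ge q(0)=\frac12$ on $[0,\infty)$.

(iv) Work in the variable $y=x/\sqrt\eta$, and put $L=\ell/\sqrt\eta$. Note that $e^{-L/2}\le a^4$. Extend $q$ by $0$ to the left of the interval and by $1$ to its right. It is harmonic for the neutral chain inside the interval, and $q(y)+q(-y)=1$.

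Since $U$ is constant on $[-3\ell,3\ell]$, we have $q=Gq$ on $[-3L,3L]$. By (6), $|q''|\le Ce^{-L}$ on $[-2L,2L]$. Hence, with $s=q'(0)\in[-1,1]$,

$$
q(y)=\tfrac12+sy+O(e^{-L/2})\qquad\text{for }|y|\le2L .
$$

Using Lemma 1, define the bounded function

$$
\tilde Q(y)=q(y)+\mathbf 1_{\{y\ge0\}}\Big(sc_0-\kappa\big(q(y)-\tfrac12\big)\Big)+s\,g_0(y),
$$

and put $A=1+sc_0-\kappa/2$. Up to errors $O(e^{-L/2})$,

$$
\tilde Q=\begin{cases}q&\text{on }(-\infty,-L/2],\\ \frac12+sg&\text{on }[-2L,2L],\\ A-(1-\kappa)(1-q)&\text{on }[L/2,\infty).\end{cases}
$$

From $|y|\le L$, the chain of type $1$ moves by $y\mapsto y-\alpha\varphi'(y)+\sqrt2\xi$, and we use the middle line together with Lemma 1. From $|y|\ge L$ inside the interval, it moves like the neutral chain, and we use the first or the last line. Leaving the relevant range in one step contributes $O(Le^{-cL^2})$. Thus one step changes the expectation of $\tilde Q$ by $O(a^4)$ everywhere in the interval.

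At exit, $\tilde Q$ equals $0$ on the left and $A$ on the right, up to $O(a^4)$. Optional stopping and (i) give $AQ=\tilde Q+O(a^4/\eta)$. Since $a^4/\eta\le M^{-19}$, the first and last lines give the claim. ∎

**Lemma 4.** *There are $r\in[M^{-52},M^{-50}]$ and numbers $p_i^\pm\in[0,2r]$ with the following properties. Start a coordinate chain of register $i$ and type $o$ from $\nu_v$, where $v=\pm1$. After $\tau$ steps, its law is within $Ct_0e^{-b}$ of $(1-p)\nu_v+p\,\nu_{-v}$, where*

$$
p=0\ \text{ if }o=0,\qquad p=p_i^+\ \text{ if }v=-o,\qquad p=p_i^-\ \text{ if }v=o .
$$

*If $|\bar z_i|\ge1/M$, then $\operatorname{sgn}(\bar z_i)\,(p_i^+-p_i^-)\ge cM^{-18}r$.*

*Proof.* Let $Y$ be the well chain started from $\nu$, and let $\sigma$ be its first time in $(-\infty,4\ell]$. Couple the coordinate chain $X$ so that $X_t=vY_t$ for $t\le\sigma$. Define

$$
\mathcal A=\{\sigma\le\tau-2t_0,\ Y_\sigma\ge3\ell\}.
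$$

By Lemma 2(ii), $\mathbb P(\sigma\le\tau)\le M^{-50}$. If $\sigma\le\tau$ and $\mathcal A$ fails, then $\sigma=0$, or $\sigma>\tau-2t_0$, or some step is not short. This has probability at most $Ct_0e^{-b}$.

For a lower bound, consider the events $\{Y_{ut_0}\in[3\ell,4\ell]\}$ for integers $1\le u\le\tau/t_0$. By Lemma 2, each has probability at least $c\ell e^{-b}$, and each has conditional probability at most $e^{-b}$ given an earlier one. Bonferroni's inequality gives $\mathbb P(\sigma\le\tau)\ge c\ell\tau e^{-b}/t_0$. Therefore $\mathbb P(\mathcal A)\ge c\Lambda^{-4}M^{-51}$.

Set

$$
r=\mathbb E\big[\mathbf 1_{\mathcal A}\,q(-Y_\sigma)\big],\qquad p_i^+=\mathbb E\big[\mathbf 1_{\mathcal A}\,Q(-Y_\sigma)\big],\qquad p_i^-=\mathbb E\big[\mathbf 1_{\mathcal A}\,(1-Q(Y_\sigma))\big].
$$

Lemma 3(iii) gives $c\,\mathbb P(\mathcal A)\le r\le\mathbb P(\mathcal A)$, so $r$ lies in the stated range. Lemma 3(iv) gives $p_i^\pm\le2r$ and

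$$
p_i^+-p_i^-=\big(\kappa/A+O(M^{-19})\big)r .
$$

If $|\bar z_i|\ge1/M$, then $|\mathbb E\alpha|\ge M^{-6}$. So $\kappa$ has the sign of $\bar z_i$ and $|\kappa|\ge cM^{-18}$. This proves the last assertion.

It remains to identify the law at time $\tau$. On $\{\sigma>\tau\}$ we have $X_\tau=vY_\tau$. On $\mathcal A$, condition on the path up to time $\sigma$. By Lemma 2(i), the law of $vY_\tau$ is then within $e^{-5b}$ of $\nu_v$.

For $X$, the following happens except with conditional probability $C\tau e^{-b}$, by Lemmas 3(i) and 2(ii). It exits $(-w,w)$ within $t_0$ steps, at a point of $[-1,1]$. It then follows the well chain on that side until time $\tau$, which is at least $t_0$ steps later. By Lemma 2(i), its conditional law is within $C\tau e^{-b}$ of the mixture of $\nu_1$ and $\nu_{-1}$ weighted by the exit probabilities.

Averaging, and using Lemma 3(ii) and its mirror image for type $0$, we find

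$$
\mathrm{Law}(X_\tau)-\mathrm{Law}(vY_\tau)=p(\nu_{-v}-\nu_v)
$$

up to an error $C(t_0e^{-b}+M^{-50}\tau e^{-b})\le Ct_0e^{-b}$ in total variation. Lemma 2(i) completes the proof. ∎

Let $\mathcal K$ be the Markov kernel on $\{\pm1\}^d$ under which the registers move independently. The position of register $i$ increases by one with probability $p_i^+$, decreases by one with probability $p_i^-$, and otherwise stays fixed. Moves that would leave $\{0,\dots,N-1\}$ are suppressed.

**Lemma 5.** *Start the iteration (1) with loss (4) from $\nu_v$, where $v\in\{\pm1\}^d$. After $\tau$ steps, its law is within $M^{-98}$ of $\sum_{v'}\mathcal K(v,v')\,\nu_{v'}$.*

*Proof.* Compare (1) with $d$ independent coordinate chains, the $j$-th having type $o_j(v)$. Let $\mathcal G$ be the set of $x$ such that $\sum_jB(x_j)<8b$ and at most one coordinate satisfies $v_jx_j\le4\ell$.

The two transition kernels agree on $\mathcal G$. Indeed, near a point of $\mathcal G$, the terms $H(x_j)$ and $\varphi(x_j/\sqrt\eta)$ vanish for all but at most one coordinate $j$. For that coordinate, $\chi_j=1$ and $o_j(x)=o_j(v)$. Since $S<16b$, the cap $\Gamma$ is inactive. The batch affects at most this one coordinate, so the coordinates of the next state are independent.

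It therefore suffices to bound the probability that the independent chains leave $\mathcal G$ by time $\tau$. Couple them to independent well chains $Y^j$, with hitting times $\sigma_j$, as in Lemma 4. Two of the $\sigma_j$ are at most $\tau$ with probability at most $d^2M^{-100}$. Otherwise, leaving $\mathcal G$ requires

$$
\sum_j\min\{B_+(Y_t^j),b\}\ge7b\qquad\text{for some }t\le\tau .
$$

By Lemma 2(iii), this has probability $O(e^{-3b})$.

By Lemma 4, the law of the independent chains at time $\tau$ is within $Cdt_0e^{-b}$ of a mixture of laws $\nu_{v'}$ in which the signs flip independently. In register $i$, only the flips leading to the next and previous positions can occur, with probabilities $p_i^+$ and $p_i^-$. Replacing these independent flips by $\mathcal K$ costs $O(kr^2)$. The errors sum to at most $C\Lambda^2M^{-99}\le M^{-98}$. ∎

**Lemma 6.** *For every $t\ge\tau$, the law $\rho_t^D$ is within $M^{-49}$ of a mixture of the laws $\nu_v$.*

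*Proof.* Put $y_0=1/(10\Lambda)$ and $s=\lceil1/\eta\rceil$. We first show that, from any state, all coordinates have modulus at least $y_0$ after $s$ steps with probability at least $\frac12$.

Deleting the term $\langle z,R\rangle$ from (4) changes each transition by at most $Ca\,d^{3/2}$ in total variation. Over $s$ steps, the change is at most $\frac1{10}$. After the deletion, (5) shows that the conditional mean of the next $j$-th coordinate has modulus at least $(1-\eta)|x_j|$.

The probability that a Gaussian variable lies in $(-y_0,y_0)$ is nonincreasing in the modulus of its mean. Induction on $u$ therefore gives

$$
\mathbb P_x\big(|X_{u,j}|<y_0\big)\le\mathbb P\big(|(1-\eta)^ux_j+\varsigma_u\xi|<y_0\big),\qquad\varsigma_u^2=2\eta\sum_{l<u}(1-\eta)^{2l}.
$$

At $u=s$ we have $\varsigma_s^2\ge1-e^{-2}$, so the right side is at most $y_0$. A union bound over $d\le\Lambda$ coordinates proves the claim.

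Next, $|\partial_j(\beta f)|\le M$. Unrolling (1) shows that each coordinate of each iterate is a centered Gaussian variable of variance at most $2$, plus a term bounded by $M$.

Let $T$ be the first time from $t-\tau$ onward at which all coordinates have modulus at least $y_0$. The two preceding facts show that, except with probability $e^{-b}$, we have $T\le t-\tau/2$ and $\max_j|X_{T,j}|\le e^b$.

Let $v$ be the sign vector of $X_T$. From time $T$ to time $t$, compare the variables $v_jX_{u,j}$ with independent well chains. The kernels agree while all the well chains exceed $4\ell$ and $\sum_jB_+(Y^j_u)<8b$. By Lemma 2(ii) and (iii), this fails with probability at most $Cd\tau e^{-b}$. Since $t-T\ge t_0$, Lemma 2(i) shows that the conditional law of $X_t$ is within $Cd\tau e^{-b}\le C\Lambda M^{-50}$ of $\nu_v$. Averaging over $T$ and $X_T$ proves the lemma. ∎

#### A.2.5 Proofs for the generalization analysis

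**Proof of Proposition 1.** The log-density of $\pi_D$ with respect to $\gamma$ has oscillation at most $\beta$. By Holley and Stroock (1987), $\pi_D$ satisfies a log-Sobolev inequality with constant $\lambda_*=e^{-\beta}$, in the normalization where $\gamma$ has constant $1$.

Theorem 1 of Vempala and Wibisono (2019) states that, for an $L_V$-smooth target with this inequality and for $\eta\le\lambda_*/(4L_V^2)$,

$$
\mathrm{KL}(\rho_t^D\|\pi_D)\le e^{-\lambda_*\eta t}\,\mathrm{KL}(\gamma\|\pi_D)+\frac{8\eta dL_V^2}{\lambda_*}.
$$

Since $|\log(d\pi_D/d\gamma)|\le\beta$, the right side is at most $\beta+1$. Hence $\mathrm{KL}(\rho_t^D\|\gamma)\le2\beta+1$, and (3) gives the result. ∎

**Proof of Theorem 4.** Let the input $I$ be uniform on $\{1,\dots,k\}$, and let the label $y$ be an independent uniform sign. Encode the example as $z=ye_I$, where $e_I$ is a standard basis vector. The parameter $x$ predicts $1$ on input $I$ if $x_I>0$, and $-1$ otherwise. Every parameter has population error $\frac12$.

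A given training example shares its input with another one with probability at most $n/k=0.01$. If it does not, then $\bar z_I=y/n$, and $1/n\ge\eta\ge e^{-\beta/2000}$. By Theorem 1, all such examples are classified correctly except with probability $e^{-\beta/400}$. The expected training error is thus at most $0.01+e^{-\beta/400}\le0.02$, so $\mathrm{gen}_t\ge0.48$. ∎
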